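# When Does Kernel Score Matching Need Noise? Sharp Hölder Thresholds 1/3 and 1/2 for Sobolev Kernels on the Torus

Claude

*Autonomous unpublished manuscript*

**Abstract.** Score matching fits the gradient of a log-density. When this gradient does not exist, the usual remedy is to add noise to the data. We determine when the remedy is needed in the kernel exponential family. We work on the $d$-dimensional torus with a Sobolev kernel of integer order at least $d+3$. Densities are bounded away from zero and infinity, and the loss is the $L^2$ error of the log-density.

For $\beta$-Hölder densities there are two thresholds, both in the range where the Fisher information can be infinite. For $1/2<\beta\le1$, noiseless score matching attains the minimax rate and is first-order equivalent to penalized maximum likelihood. For $\beta<1/2$, it is polynomially slower than minimax for every deterministic regularization parameter $\lambda$. Under the standard tuning $1/n\le\lambda\to0$, it is consistent for all $\beta$-Hölder densities if and only if $\beta>1/3$. Under this tuning a nearly uniform $1/3$-Hölder density can drive the estimate arbitrarily close to any prescribed function. For a two-level density with a smooth interface, the ratio $t$ of the levels is estimated as $\exp(\sqrt t-1/\sqrt t)$. Suitably tuned Gaussian noise removes these failures.

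## 1. Introduction

Score matching [1] estimates a density without computing its normalizing constant. In the kernel exponential family it reduces to a linear system [2], which can be made smaller by Nyström approximation [3] or by Random Fourier Features (RFF) [4]. The method minimizes the Fisher divergence, so it appears to require a differentiable density. Denoising Score Matching (DSM) [5] avoids this requirement by adding noise.

Tsimboy, Kapushev, Burnaev and Oseledets [4] integrate the noise analytically and obtain a closed-form estimator at each noise level. In their experiments noise brings little benefit for well-behaved densities, while the best noise level for a uniform density is clearly positive. This raises a basic question: for which densities is noise necessary?

The existing theory does not answer it. The guarantees for noiseless kernel score matching [2, 3, 6] assume that the score exists, even in the misspecified case. The minimax theory of score estimation in [7] assumes a Hölder continuous score. Rough densities are covered by results on diffusion models [8, 9], but these estimate scores of noisy distributions. The known failures of score matching come from isolated components and poor isoperimetry [10, 11, 12]. We know of no earlier analysis of the noiseless kernel estimator on Hölder classes with infinite Fisher information. For such a density the population objective is unbounded below, and one might expect the method to fail at once.

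**Contribution.** We show that the method keeps working far below one derivative, and we locate exactly where it stops. For Sobolev kernels on the torus, densities bounded away from zero and infinity, and the $L^2$ log-density loss, the picture is as follows.

| Hölder exponent | Without noise | With tuned noise |
|---|---|---|
| $1/2<\beta\le1$ | minimax, equivalent to penalized likelihood | minimax |
| $\beta=1/2$ | minimax up to logarithms | minimax |
| $1/3<\beta<1/2$ | consistent, but polynomially suboptimal for every deterministic $\lambda$ | minimax |
| $0<\beta\le1/3$ | inconsistent for some densities under every tuning $1/n\le\lambda\to0$ | minimax |

The main tool is an exact identity between kernel score matching and Silverman's penalized likelihood estimator [13]. It shows that the potentially large part of their difference is cubic in the local oscillation of the density. The exponent $1/3$ therefore arises for the same reason as in Onsager's conjecture on energy conservation in fluids [14, 15, 16]. That literature suggested both the cubic estimate and our use of frequency triads in counterexamples.

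Section 2 defines the estimators and Section 3 derives the identity. Section 4 contains the statistical results, and Section 5 concludes. The proofs are in Appendix A.

## 2. Background

### 2.1 Score matching

Let $\mathbb T=(\mathbb R/2\pi\mathbb Z)^d$ carry Lebesgue measure normalized to mass one. Write $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ for the inner product and norm of $L^2(\mathbb T)$. Unnormalized log-densities are defined up to constants, so we measure errors by
$$\|v\|_*=\min_{c\in\mathbb R}\|v-c\|.$$

We observe independent $X_1,\dots,X_n$ with density $p_0$ and empirical measure $\mu_n$. The score matching loss of a log-density $f$ under a measure $\mu$ is $\int(\Delta f+\frac12|\nabla f|^2)\,d\mu$. Ordinary score matching uses $\mu=\mu_n$. DSM with exactly integrated noise [4] uses $\mu=\mu_n*\mathcal N_\sigma$, where $\mathcal N_\sigma$ is the periodized Gaussian with covariance $\sigma^2I$.

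### 2.2 Kernel exponential family

Fix an integer $r\ge d+2$. We use the uniform base density and the Sobolev kernel
$$\mathsf k(x,y)=\sum_{\omega\in\mathbb Z^d\setminus\{0\}}\kappa_\omega\cos\omega\cdot(x-y),\qquad \kappa_\omega=|\omega|^{-2r-2}.$$
Its reproducing kernel Hilbert space $\mathcal H\subset C^2$ consists of the mean-zero functions in $H^{r+1}$. The norm is $\|f\|_{\mathcal H}=\|\nabla^{r+1}f\|$, where $\nabla^j$ is the full tensor of derivatives of order $j$.

For a probability measure $\mu$ and $\lambda>0$, define
$$f_\mu=\arg\min_{f\in\mathcal H}\int\Big(\Delta f+\frac12|\nabla f|^2\Big)d\mu+\frac\lambda2\|f\|_{\mathcal H}^2. \tag{1}$$
Comparison with $f=0$ gives $\|f_\mu\|_{\mathcal H}\le C/\lambda$. The noiseless estimator of [2] is $\hat f_\lambda=f_{\mu_n}$. The denoising estimator of [4] is $\hat f_{\lambda,\sigma}=f_{\mu_n*\mathcal N_\sigma}$.

### 2.3 Random Fourier Features

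Let $Z=\sum_\omega\kappa_\omega$. Draw $\omega_1,\dots,\omega_m$ independently with probabilities $\kappa_\omega/Z$, and use the features $\sqrt{Z/m}\cos\omega_j\cdot x$ and $\sqrt{Z/m}\sin\omega_j\cdot x$. We write $f_\mu^{(m)}$ for the solution of (1) with the resulting kernel.

## 3. Kernel Score Matching for Rough Densities

### 3.1 Score matching and penalized likelihood

Put
$$h=\lambda^{1/(2r)},\qquad D=h\nabla,\qquad A=(-h^2\Delta)^r,\qquad K=(1+A)^{-1}.$$
The length $h$ is the resolution of the estimator. The optimality condition for (1) is
$$B_\mu(f_\mu,v)=-\int h^2\Delta v\,d\mu\quad(v\in\mathcal H), \tag{2}$$
where
$$B_\mu(f,v)=\int Df\cdot Dv\,d\mu+\langle D^{r+1}f,D^{r+1}v\rangle .$$

We compare $f_\mu$ with the penalized likelihood estimator [13] whose penalty is one order lower:
$$g_\mu=\arg\min_{g\in H^r}\int e^g\,dx-\int g\,d\mu+\frac\lambda2\|\nabla^rg\|^2 .$$
This problem is strictly convex and coercive, so $g=g_\mu$ is the unique solution in $H^r$ of
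$$e^g+Ag=\mu. \tag{3}$$
Since $g=K(\mu-e^g+g)$ and $K$ maps finite measures into $C^{r+1}$, we have $g\in C^{r+1}$.

**Proposition 1.** *For every probability measure $\mu$ and every $v\in\mathcal H$,*
$$B_\mu(f_\mu-g,v)=-\langle D^rg,D^r(Dg\cdot Dv)\rangle=\sum_{j=2}^{r+1}\langle S_j,D^jv\rangle. \tag{4}$$
*The entries of the tensors $S_j$ are quadratic forms in $Dg,\dots,D^rg$ with coefficients depending only on $d$ and $r$.*

*Proof.* By density we may take $v$ smooth. Substituting (3) gives
$$-\int h^2\Delta v\,d\mu=\langle e^gDg,Dv\rangle+\langle D^{r+1}g,D^{r+1}v\rangle,$$
$$B_\mu(g,v)=\langle e^gDg,Dv\rangle+\langle D^rg,D^r(Dg\cdot Dv)\rangle+\langle D^{r+1}g,D^{r+1}v\rangle.$$
Subtraction and (2) give the first equality. Now expand $D^r(Dg\cdot Dv)$ by the Leibniz rule. The only term containing just one derivative of $v$ is
$$\tfrac12\langle D|D^rg|^2,Dv\rangle=-\tfrac12\langle|D^rg|^2,h^2\Delta v\rangle .$$
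This proves the second equality. ∎

The important feature of (4) is that the sum starts at $j=2$.

### 3.2 Deterministic error bounds

From now on $h\le1$ unless stated otherwise. Define
$$[v]=\max_{1\le j\le r+1}\|D^jv\|_\infty,\qquad \|v\|_h=\|v\|_\infty+[v].$$
For a probability measure $\mu$, let $\rho=K\mu$ and $\eta=[\rho]$. Thus $\rho$ is $\mu$ smoothed at scale $h$, and $\eta$ measures its oscillation at that scale.

Fix $a\in(0,1)$. Call $\mu$ *regular* if $a/4\le\rho\le4/a$ and $\eta\le\eta_0$, where $\eta_0=\eta_0(a,d,r)$ is sufficiently small. Empirical measures can be regular.

**Proposition 2.** *There is $C=C(a,d,r)$ with the following properties.*

*(i) If $\mu$ is regular, then*
$$\|g_\mu-\log\rho\|\le C(\|D^r\rho\|+\eta^2),\qquad \|f_\mu-g_\mu\|_*\le C\Big(\eta^2+\frac{\eta^3}{h}\Big).$$

*(ii) Let $\mu,\tilde\mu$ be regular, let $\eta=\max([\rho],[\tilde\rho])$, and put $\theta=[\rho-\tilde\rho]+\eta\|\rho-\tilde\rho\|_\infty$. Then*
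$$\|(f_\mu-\log\rho)-(f_{\tilde\mu}-\log\tilde\rho)\|_*\le C\Big(\eta+\frac{\eta^2\theta}{h}\Big).$$

The proof is in A.2. A $\beta$-Hölder density has $\eta\le Ch^\beta$, so the cubic term is at most of order $h^{3\beta-1}$. This tends to zero when $\beta>1/3$. It is smaller than the usual bias $h^\beta$ when $\beta>1/2$.

## 4. Results

### 4.1 Setup

For $0<\beta\le1$ and fixed $L>0$, let $\mathcal P_\beta$ be the class of densities with $a\le p\le1/a$ and $|p(x)-p(y)|\le L|x-y|^\beta$. The worst-case risk of the noiseless estimator is
$$R_n(\lambda)=\sup_{p_0\in\mathcal P_\beta}\big(\mathbb E\|\hat f_\lambda-\log p_0\|_*^2\big)^{1/2}.$$
On $\mathcal P_\beta$, the distances $\|\log p-\log p'\|_*$ and $\|p-p'\|$ are equivalent. The minimax risk over all estimators therefore has the classical order $n^{-\beta/(2\beta+d)}$ [17].

A tuning $\lambda_n$, which may depend on the data, is *standard* if $\lambda_n\ge1/n$ and $\lambda_n\to0$ in probability. This includes the regime $\lambda\to0$, $n\lambda\to\infty$ discussed in [4]. Constants in the theorems may depend on $a,L,\beta,d,r$, and $n$ is sufficiently large.

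### 4.2 Score matching without noise

**Theorem 1 (upper bounds).** *Let $1/3<\beta\le1$ and $p_0\in\mathcal P_\beta$.*

*(i) Under every standard tuning, $\|\hat f_{\lambda_n}-\log p_0\|_*\to0$ in probability.*

*(ii) For $\lambda=n^{-2r/(2\beta+d)}$,*
$$R_n(\lambda)\le C\Big(n^{-\frac{\beta}{2\beta+d}}+n^{-\frac{3\beta-1}{2\beta+d}}\log^{3/2}n\Big).$$

*(iii) For this $\lambda$ and $\beta>1/2$, the estimator attains the minimax rate, and*
$$\|\hat f_\lambda-g_{\mu_n}\|_*=o_P\big(n^{-\beta/(2\beta+d)}\big).$$

Thus one linear system reproduces penalized maximum likelihood to first order, even when the true score is not a function. The next theorem shows that the cubic term is really present.

**Theorem 2 (lower bounds).** *The following hold for every deterministic $\lambda>0$.*

*(i) If $1/3<\beta<1/2$, then $R_n(\lambda)\ge c\,n^{-(3\beta-1)/(6\beta-2+d)}$. This is polynomially larger than the minimax risk.*

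*(ii) If $0<\beta\le1/3$, then $R_n(\lambda)\ge c/\sqrt{\log n}$. Moreover, $R_n(\lambda)\ge c$ whenever $n\lambda^{d/(2r)}\ge C\log n$.*

At the endpoint $1/3$, a single density can defeat all standard tunings, and the error can be prescribed.

**Theorem 3 (prescribed failure).** *Let $w\in L^2(\mathbb T)$, $\varepsilon>0$ and $0<\beta<1/3$. There is a positive density $p_0\in C^{1/3}$ with $\|p_0-1\|_{C^\beta}\le\varepsilon$ such that, under every standard tuning,*
$$\mathbb P\big(\|\hat f_{\lambda_n}-w\|_*\le\varepsilon\big)\to1 .$$

Inconsistency also occurs for a mixture of two uniform distributions, and there the limit is explicit.

**Theorem 4 (jumps).** *Let $\Omega\subset\mathbb T$ be a smooth domain with nonempty boundary. Suppose $p_0$ equals a constant $p_+>0$ on $\Omega$ and a constant $p_->0$ outside. Under every standard tuning, $\|\hat f_{\lambda_n}-\Lambda\mathbf 1_\Omega\|_*\to0$ in probability, where*
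$$\Lambda=\frac{p_+-p_-}{\sqrt{p_+p_-}}=2\sinh\Big(\frac12\log\frac{p_+}{p_-}\Big).$$

The correct value is $\log(p_+/p_-)$. The distortion does not depend on $r$, $d$ or the shape of $\Omega$, and it can be large. Take an equal mixture of the uniform laws on $\mathbb T$ and on a domain of measure $1/99$. Its levels have ratio $100$, whereas the limit has ratio $e^{9.9}\approx19930$. The weight of the background component falls from $50\%$ to below $0.5\%$.

### 4.3 Denoising score matching and RFF

**Theorem 5 (noise).** *Let $p_0$ be any measurable density with $a\le p_0\le1/a$. If $\sigma\to0$, $n\sigma^d/\log n\to\infty$ and $\lambda=\sigma^{4r}$, then*
$$\big(\mathbb E\|\hat f_{\lambda,\sigma}-\log p_0\|_*^2\big)^{1/2}\le C\big(\sigma+\|p_0*\mathcal N_\sigma-p_0\|+(n\sigma^d)^{-1/2}\big)\to0.$$
*In particular, $\sigma=n^{-1/(2\beta+d)}$ gives the minimax rate on $\mathcal P_\beta$ for every $0<\beta\le1$.*

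In this regime the estimator is close to the logarithm of a kernel density estimate. Any deterministic standard tuning becomes consistent once noise of level $\sigma=\lambda^{1/(4r)}$ is added.

**Proposition 3 (random features).** *There is a random variable $\Theta_m$, depending only on the features, with $\mathbb E\Theta_m\le Cm^{-1/4}$ and*
$$\|f_\mu^{(m)}-f_\mu\|_\infty\le C\Theta_m\lambda^{-5/2}$$
*for all probability measures $\mu$ and all $\lambda\le1$.*

Hence the conclusions of Theorems 1, 3, 4 and 5 hold in probability for the RFF estimator when $m$ is a sufficiently large power of $n$. We do not optimize this power.

### 4.4 Discussion

The densities in Theorems 2–4 are bounded above and below, so their Poincaré constants are bounded. The failure is therefore different from that in [10, 11, 12]. In Theorems 3 and 4 it is a bias that survives both $n\to\infty$ and $\lambda\to0$.

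The results also apply to the usual density losses. Truncate the estimated log-density at $\pm2\log(1/a)$, exponentiate and normalize. The Hellinger and total variation errors are then at most a constant times the $\|\cdot\|_*$ error. Conversely, consistency of $e^{\hat f}/\int e^{\hat f}$ in total variation would force $\hat f-\log p_0$ to approach constants in measure. Theorem 3 with $w=\cos x_1$ and small $\varepsilon$ excludes this, as does Theorem 4 with $p_+\ne p_-$.

The experiments in [4] use a Gaussian kernel. The same obstruction is present for that kernel at the population level.

**Proposition 4 (Gaussian kernel).** *Replace $\kappa_\omega$ by $e^{-b|\omega|^2}$, with $b>0$ fixed. For $0<\beta\le1/3$,*
$$\liminf_{\lambda\to0}\ \sup_{p\in\mathcal P_\beta}\|f_p-\log p\|_*>0 ,$$
*and the limit is infinite if $\beta<1/3$.*

## 5. Conclusion

For Sobolev kernels on the torus and densities bounded away from zero and infinity, kernel score matching does not need finite Fisher information. Under standard tuning, noise is needed for consistency exactly when $\beta\le1/3$. Under deterministic tuning, it is needed for the minimax exponent exactly when $\beta<1/2$.

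Several questions remain open. Our upper and lower rate exponents do not match inside $(1/3,1/2)$. Logarithmic gaps remain at $\beta=1/2$ and in Theorem 2(ii). We prove no upper bound for Gaussian kernels. We also do not treat vanishing densities, which include the uniform examples of [4].

## Appendix A. Technical Results

### A.1 Preliminary estimates

Equip $\mathcal H$ with the inner product $\langle v,v'\rangle_E=\langle Dv,Dv'\rangle+\langle D^{r+1}v,D^{r+1}v'\rangle$. By Parseval's identity,
$$\|D^jv\|\le\|v\|_E\quad(1\le j\le r+1),\qquad\|v\|_*\le\|v\|_E/h.$$

For $t>0$ we have $(t+A)^{-1}v(x)=\int_{\mathbb R^d}\Gamma_t(y)v(x-hy)\,dy$, where $\Gamma_t$ has Fourier transform $(t+|\xi|^{2r})^{-1}$. Since $r\ge d+2$, the derivatives of $\Gamma_t$ up to order $r+1$ are bounded, $1/2$-Hölder and rapidly decreasing. These bounds are uniform for $t$ in compact subsets of $(0,\infty)$. Also, $\Gamma_1$ has integral one and its derivatives have integral zero. It follows that
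$$\|Kv\|_h\le C\|v\|_\infty,\qquad\|v-Kv\|_h\le C[v],\qquad\|Kp-p\|_\infty+[Kp]\le Ch^\beta\quad(p\in\mathcal P_\beta). \tag{5}$$

If $\nu$ is a finite signed measure and $u=K\nu$, then $\int F\,d\nu=\langle u,F\rangle+\langle D^ru,D^rF\rangle$. The Leibniz rule and integration by parts give
$$\Big|\int Dv\cdot Dv'\,d\nu-\langle u,Dv\cdot Dv'\rangle\Big|\le C\|D^ru\|_\infty\|v\|_E\|v'\|_E,\qquad\Big|\int h^2\Delta v\,d\nu\Big|\le C[u]\|v\|_E. \tag{6}$$
In particular, $B_\mu(v,v)\ge(a/8)\|v\|_E^2$ for regular $\mu$.

Write $\delta=(nh^d)^{-1/2}$.

**Lemma 1.** *Suppose $a\le p_0\le1/a$.*

*(i) For $0\le j\le r+1$, $\mathbb E\|D^jK(\mu_n-p_0)\|^2\le C\delta^2$. If $nh^d\ge\log n$, then for every $M$, with probability at least $1-n^{-M}$,*
$$\|K(\mu_n-p_0)\|_h\le C_M\delta\sqrt{\log n}.$$

*(ii) Under a standard tuning, $\|f_{\mu_n}-f_{p_0}\|_*\to0$ in probability, where both functions use $\lambda=\lambda_n$.*

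*Proof.* (i) At each point, a derivative of $K\mu_n$ is an average of independent variables whose size and variance are at most $Ch^{-d}$. This gives the moment bound. For the uniform bound, apply Bernstein's inequality on a grid of polynomial size and use the Hölder continuity of the derivatives of $\Gamma_1$.

(ii) Let $c_\omega$ be the Fourier coefficients of $\mu_n-p_0$, and put $W_n^2=n\sum_{\omega\ne0}|\omega|^{-d-1}|c_\omega|^2$. Then $\mathbb EW_n^2\le C$. Simultaneously for all $\lambda\in[1/n,1]$, the Cauchy–Schwarz inequality and $n^{-1/2}\le h^r$ give
$$\|K(\mu_n-p_0)\|_h\le C\sum_\omega(1+h|\omega|)^{1-r}|c_\omega|\le CW_nn^{-1/2}h^{-d-1/2}\le CW_nh^{3/2}.$$
We have $B_{p_0}(v,v)\ge a\|v\|_E^2$, and hence $\|f_{p_0}\|_E\le C$. By (6), $B_{\mu_n}(v,v)\ge(a/2)\|v\|_E^2$ with probability tending to one. Finally,
$$B_{\mu_n}(f_{\mu_n}-f_{p_0},v)=-\int(h^2\Delta v+Df_{p_0}\cdot Dv)\,d(\mu_n-p_0).$$
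On that event, (6) yields $\|f_{\mu_n}-f_{p_0}\|_*\le CW_nh^{1/2}$. ∎

### A.2 Proof of Proposition 2

*Step 1: a linear estimate.* Let $\varphi\in C^{r+1}$, let $b$ be bounded, and let $z\in H^r$ solve $(\rho+A)z=A\varphi+b$. We claim that
$$\|z\|_h\le C([\varphi]+\|b\|_\infty). \tag{7}$$
The continuous function $z'=z-(\varphi-K\varphi)$ solves $(\rho+A)z'=b'$, where $b'=b+(1-\rho)(\varphi-K\varphi)$. Let $x_0$ maximize $|z'|$, and evaluate
$$z'=(\rho(x_0)+A)^{-1}\big(b'+(\rho(x_0)-\rho)z'\big)$$
at $x_0$. Since $|\rho(x_0)-\rho(x_0-hy)|\le\eta|y|$, we obtain
$$\|z'\|_\infty\le C\|b'\|_\infty+C\eta\|z'\|_\infty.$$
For small $\eta_0$ the last term can be absorbed. Now $z'=K(b'+(1-\rho)z')$, and (5) proves (7).

*Step 2: the likelihood estimator.* Put $g=\log\rho+z$ and $\varphi=\rho-\log\rho$, so that $[\varphi]\le C\eta$. Because $\mu=\rho+A\rho$, equation (3) is equivalent to
$$(\rho+A)z=A\varphi-\rho(e^z-1-z). \tag{8}$$
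By (7), this is a fixed point equation for a contraction on a ball $\|z\|_\infty\le C\eta$. Uniqueness in (3) identifies the resulting $g$ with $g_\mu$. Therefore
$$\|z\|_h+[g]\le C\eta,\qquad\|S_j\|_\infty\le C\eta^2.$$
Testing (8) against $z$ gives $\|z\|\le C(\|D^r\varphi\|+\eta^2)\le C(\|D^r\rho\|+\eta^2)$. This is the first bound in (i).

*Step 3: duality.* Let $\psi$ have mean zero and $\|\psi\|=1$. Let $u\in\mathcal H$ solve $B_\mu(u,v)=\langle\psi,v\rangle$ for all $v\in\mathcal H$. Then $\|u\|_E\le C/h$.

Take difference quotients of this equation in direction $i$. They are bounded in $\mathcal H$ by (6), since $\rho\in C^{r+1}$. Hence $D_iu\in\mathcal H$ and
$$B_\mu(D_iu,v)=-\langle\psi,D_iv\rangle-Q_\rho(u,v), \tag{9}$$
where
$$Q_\rho(u,v)=\langle D_i\rho,Du\cdot Dv\rangle+\langle D^rD_i\rho,D^r(Du\cdot Dv)\rangle.$$
We have $|Q_\rho(u,v)|\le C[\rho]\|u\|_E\|v\|_E$, so $\|D_iu\|_E\le C(1+\eta/h)$. Proposition 1 now gives
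$$|\langle f_\mu-g,\psi\rangle|=\Big|\sum_{j=2}^{r+1}\langle S_j,D^ju\rangle\Big|\le C\eta^2(1+\eta/h).$$
This completes (i).

*Step 4: two measures.* The chain rule gives $[\log\rho-\log\tilde\rho]+[\varphi-\tilde\varphi]\le C\theta$. Subtract the two equations (8) and apply (7) to obtain
$$\|z-\tilde z\|_h\le C\theta+C\eta\|z-\tilde z\|_\infty.$$
Thus $\|z-\tilde z\|_h\le C\theta$ and $\|S_j-\tilde S_j\|_\infty\le C\eta\theta$.

Put $\epsilon=\|\rho-\tilde\rho\|_h$, so that $\epsilon\le C$ and $\eta\epsilon\le\theta$. By (6), $\|u-\tilde u\|_E\le C\epsilon/h$. Subtracting the equations (9) gives
$$B_\mu(D_iu-D_i\tilde u,v)=-(B_\mu-B_{\tilde\mu})(D_i\tilde u,v)-Q_{\rho-\tilde\rho}(\tilde u,v)-Q_\rho(u-\tilde u,v).$$
Hence $\|D_i(u-\tilde u)\|_E\le C(1+\theta/h)$. The two sums in Step 3 therefore differ by at most
$$C\eta\theta(1+\eta/h)+C\eta^2(1+\theta/h).$$
Adding $\|z-\tilde z\|$ and using $\theta\le C\eta$ proves (ii). ∎

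### A.3 Proofs of Theorems 1 and 5

*Theorem 1.* For small $h$, (5) and Proposition 2 give $\|f_{p_0}-\log p_0\|_*\le C(h^\beta+h^{3\beta-1})$. Lemma 1(ii) proves (i).

For (ii), take $h=n^{-1/(2\beta+d)}$, so that $\delta=h^\beta$. With probability at least $1-n^{-M}$, the measure $\mu_n$ is regular with $\eta\le Ch^\beta\sqrt{\log n}$. On this event,
$$\|\hat f_\lambda-g_{\mu_n}\|_*\le C\big(h^{2\beta}\log n+h^{3\beta-1}\log^{3/2}n\big),$$
$$\|g_{\mu_n}-\log p_0\|\le C\big(\|\rho-p_0\|+\|D^r\rho\|+h^{2\beta}\log n\big).$$
By (5) and Lemma 1(i), the last right-hand side has root mean square at most $Ch^\beta$. Off the event, use $\|\hat f_\lambda\|\le C/\lambda$ and take $M$ large. This proves (ii). The first display proves the equivalence in (iii). ∎

*Theorem 5.* Let $\mu=\mu_n*\mathcal N_\sigma$. Repeat the proof of Lemma 1(i) with the Gaussian kernel at scale $\sigma$. With probability at least $1-n^{-M}$, we obtain $a/2\le\mu\le2/a$ and $\|\nabla^j\mu\|_\infty\le C\sigma^{-j}$ for $j\le r+1$.

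Here $h=\sigma^2$, so $[\mu]\le C\sigma$. By (5), $\eta+\|\rho-\mu\|_\infty\le C\sigma$. Proposition 2 gives $\|f_\mu-\log\mu\|_*\le C\sigma$. We also have $\|\log\mu-\log p_0\|\le C\|\mu-p_0\|$ on this event, and
$$\mathbb E\|\mu-p_0*\mathcal N_\sigma\|^2\le C/(n\sigma^d).$$
The complementary event is handled as above. ∎

### A.4 The cubic term

For a finite signed measure $\nu$, define an operator $V_\nu$ and a vector $\zeta_\nu$ by
$$\langle V_\nu v,v'\rangle_E=\int Dv\cdot Dv'\,d\nu,\qquad\langle\zeta_\nu,v\rangle_E=-\int h^2\Delta v\,d\nu.$$
Then $f_\mu=(I+V_{\mu-1})^{-1}\zeta_\mu$. For a bounded mean-zero function $q$, we have $\zeta_q=Kq$ and $\|V_q\|,\|\zeta_q\|_E\le\|q\|_\infty$. If $\|q\|_\infty\le1/2$, the Neumann series gives
$$\|f_{1+q}-(\zeta_q-V_q\zeta_q+V_q^2\zeta_q)\|_*\le2\|q\|_\infty^4/h. \tag{10}$$

Put
$$s(t)=\frac1{1+t^{2r}},\qquad\gamma(t)=\frac14s(t)\big(s(t)-s(2t)\big).$$
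Note that $\gamma(t)>0$ for $t>0$.

**Lemma 2.** *Let $y=\xi\cdot x+\vartheta$ with $\xi\in\mathbb Z^d\setminus\{0\}$. Let $q=\cos ky+\cos(2k+1)y$ with an integer $k\ge2$, and put $s_j=s(hj|\xi|)$. Then $V_q^2\zeta_q$ is a cosine polynomial in $y$. Its coefficient of $\cos y$ is*
$$\chi_k=-\frac{s_1}4\big(ks_ks_{2k}+ks_ks_{k+1}-(2k+1)s_{k+1}s_{2k+1}\big). \tag{11}$$
*For fixed $\xi$ and bounded $hk$, $\chi_k=-k\gamma(hk|\xi|)+O(1)$.*

*Proof.* Primes denote derivatives in $y$. If $v$ is an even function of $y$, then so is $V_qv$, and $(V_qv)'=K(qv')$. Hence
$$\chi_k=-2s_1\langle q\sin y,\,K(qKq')\rangle.$$
The frequencies common to $q\sin y$ and $qKq'$ are $k+1$ and $2k$. The corresponding sine coefficients of $q\sin y$ are $\frac12$ and $-\frac12$. Those of $qKq'$ are $\frac12(ks_k-(2k+1)s_{2k+1})$ and $-\frac12ks_k$. This gives (11). The last assertion follows because $s$ is Lipschitz and $s(0)=1$. ∎

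### A.5 Proof of Theorem 2

We prove three bounds, for a small constant $h_0$ and a large constant $C_0$:

- (a) $R_n(\lambda)\ge c$ if $h>h_0$, including $h>1$;
- (b) $R_n(\lambda)\ge c\delta$ if $h\le h_0$;
- (c) $R_n(\lambda)\ge ch^{3\beta-1}$ if $h\le h_0$ and $nh^d\ge C_0\log n$.

These imply the theorem. If $nh^d<C_0\log n$, then $\delta>(C_0\log n)^{-1/2}$. If $\beta\le1/3$, then $h^{3\beta-1}\ge1$ in (c). If $\beta>1/3$, then $\max(\delta,h^{3\beta-1})\ge n^{-(3\beta-1)/(6\beta-2+d)}$.

*Proof of (a).* Here $\|\hat f_\lambda\|_{\mathcal H}\le C$, so $|\langle\hat f_\lambda,\cos kx_1\rangle|\le Ck^{-r-1}$. For small $c_0$, the density $p_0=1+c_0k^{-\beta}\cos kx_1$ belongs to $\mathcal P_\beta$ and satisfies $\langle\log p_0,\cos kx_1\rangle\ge ck^{-\beta}$. Choose $k$ to be a large constant.

*Proof of (b).* Take $p_0=1$. The Fourier coefficients of $\mu_n$ satisfy $\mathbb E|c_\omega|^2=1/n$ for $\omega\ne0$. Put
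$$\mathcal E=B_{\mu_n}(\hat f_\lambda,\hat f_\lambda),\qquad v=\sum_{0<|\omega|\le1/h}c_\omega e^{i\omega\cdot x}.$$
By (2),
$$\mathbb EB_{\mu_n}(\hat f_\lambda,v)=\frac1n\sum_{|\omega|\le1/h}|h\omega|^2\ge c\delta^2.$$
The contribution of $X_1$ to $Dv(X_1)$ vanishes by the symmetry $\omega\mapsto-\omega$. The other contributions are conditionally independent and centred. Thus $\mathbb E|Dv(X_1)|^2\le C\delta^2$, and $\mathbb EB_{\mu_n}(v,v)\le C\delta^2$. The Cauchy–Schwarz inequality gives $\mathbb E\mathcal E\ge c\delta^2$.

On the other hand, $\mathcal E=-\int h^2\Delta\hat f_\lambda\,d\mu_n$. Split its Fourier series at $h|\omega|=T$, and use $\|D^{r+1}\hat f_\lambda\|^2\le\mathcal E$ for the high frequencies. This gives
$$\mathbb E\mathcal E\le CT^{2+d/2}\delta\,(\mathbb E\|\hat f_\lambda\|^2)^{1/2}+CT^{1-r+d/2}\delta\,(\mathbb E\mathcal E)^{1/2}.$$
For a large constant $T$, the last term is at most $\mathbb E\mathcal E/2$. Hence $(\mathbb E\|\hat f_\lambda\|^2)^{1/2}\ge c\delta$.

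*Proof of (c).* Let $k=\lceil1/h\rceil$, $q=\cos kx_1+\cos(2k+1)x_1$ and $t_0=c_0h^\beta$. For small $c_0$, the densities $1+tq$ with $0\le t\le3t_0$ belong to $\mathcal P_\beta$. Write $\mathbb E_t$ for expectation under $1+tq$.

Choose $\psi\in\mathcal H$ with $\langle\psi,v\rangle_E=h\langle v,\cos x_1\rangle$ for all $v$, so that $\|\psi\|_E\le1$. Put $F(X_1,\dots,X_n)=\langle\psi,\hat f_\lambda\rangle_E$ and $\Phi(t)=\mathbb E_tF$. Differentiating the product density gives
$$\Phi'''(t)=n(n-1)(n-2)\,\mathbb E_t\int F(y_1,y_2,y_3,X_4,\dots,X_n)\prod_{i=1}^3q(y_i)\,dy_i. \tag{12}$$

Let $\mu'$ put mass $1/n$ at each of $X_4,\dots,X_n$. Fix a small $\epsilon>0$ and $M=4+2r/d$. If $h_0$ is small and $C_0$ is large, then (5) and Lemma 1(i) give $\|K(\mu'-1)\|_h\le\epsilon$ with probability at least $1-n^{-M}$. Here removing three atoms changes this norm by at most $C\delta^2$. Since $|F|\le C/\lambda\le Cn^{2r/d}$, the complementary event contributes $O(1/n)$ to (12).

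On the good event, put $G=(I+V_{\mu'-1})^{-1}$. By (6), $\|G-I\|+\|\zeta_{\mu'}\|_E\le C\epsilon$. Write $V_y$ and $\zeta_y$ for the objects associated with a unit mass at $y$. Since $\|V_y\|\le Ch^{-d}$ and $\delta$ is small,
$$F=\sum_{j\ge0}(-1)^j\Big\langle\psi,\Big(\frac Gn\sum_{i=1}^3V_{y_i}\Big)^jG\Big(\zeta_{\mu'}+\frac1n\sum_{i=1}^3\zeta_{y_i}\Big)\Big\rangle_E .$$
Expand the sums, and call each $V_{y_i}$ or $\zeta_{y_i}$ a letter. There are at most $2\cdot3^\ell$ words with $\ell$ letters, each carrying a factor $n^{-\ell}$. A word that omits a variable integrates to zero, because $\int q=0$.

We claim that every other word, without its factor $n^{-\ell}$, has integral bounded by $C^\ell h^{-d(\ell-3)}$. The argument follows the idea of Buchholz's row and column estimates [18]. Each letter factors as $M_y^*N_y$, where each factor is one of the maps
$$v\mapsto Dv(y),\qquad v\mapsto-h^2\Delta v(y),\qquad\mathrm{id}_{\mathbb R}.$$
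Each of these maps $N_y$ satisfies $\|N_y\|\le Ch^{-d/2}$ and $\int N_y^*N_y\,dy\preceq I$.

Read the word from right to left as a composition of operators on Hilbert-valued $L^2$ spaces. The first factor involving $y_i$ introduces that variable and has norm at most $1$. The last factor involving $y_i$, followed by integration against $q(y_i)$, has norm at most $\|q\|_\infty\le2$. The remaining $2\ell-6$ factors act pointwise, each with norm at most $Ch^{-d/2}$. Each $G$ has norm at most $2$. Acting as the identity in the other variables does not change these norms. This proves the claim.

Words with $\ell\ge4$ therefore contribute $O(\delta^2)$ to (12). Three-letter words ending in $\zeta_{\mu'}$ contribute $O(\epsilon)$. Each of the six remaining words integrates to
$$\langle\psi,GV_qGV_qG\zeta_q\rangle_E=h\langle V_q^2\zeta_q,\cos x_1\rangle+O(\epsilon).$$
By Lemma 2,
$$\Phi'''(t)=-3\gamma(1)+O(\epsilon+h+\delta^2).$$

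Put $\Psi(t)=\Phi(t)-h\langle\log(1+tq),\cos x_1\rangle$. The third derivative of the last term is $O(h)$. For suitable $\epsilon,h_0,C_0$, we thus have $\Psi'''\le-\gamma(1)$ on $[0,3t_0]$. Also $|\Psi|\le hR_n(\lambda)$ there. Consequently
$$\gamma(1)t_0^3\le|\Psi(3t_0)-3\Psi(2t_0)+3\Psi(t_0)-\Psi(0)|\le8hR_n(\lambda),$$
which proves (c). ∎

### A.6 Proof of Theorem 3

By approximation we may assume that $w=\sum_{i=1}^Nb_i\cos y_i$, where $y_i=\xi_i\cdot x+\vartheta_i$ and $\xi_i\in\mathbb Z^d\setminus\{0\}$. By Lemma 1(ii), it suffices to arrange $\limsup_{h\to0}\|f_{p_0}-w\|_*<\varepsilon$.

*Construction.* Extend $b_j,\xi_j,y_j$ periodically in $j$ with period $N$. Let $\bar\gamma=\int_0^\infty\gamma(t)\,dt/t\in(0,\infty)$. The function $u\mapsto\gamma(e^u)$ is integrable and has bounded variation. Hence, as $\tau\downarrow1$,
$$\frac{N\log\tau}{\bar\gamma}\sum_{l\in\mathbb Z}\gamma(t\tau^{Nl})\to1\quad\text{uniformly in }t>0. \tag{13}$$
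Fix a transcendental $\tau>1$ for which the error in (13), multiplied by $\sum_{i\le N}|b_i|$, is below $\varepsilon/2$. Define $k_j=\lfloor\tau^j\rfloor$, real numbers $\alpha_j$, and $p_0$ by
$$\alpha_j^3=-\frac{b_jN\log\tau}{\bar\gamma k_j},\qquad p_0=1+\sum_{j\ge J}\alpha_j\big(\cos k_jy_j+\cos(2k_j+1)y_j\big).$$
Constants below may depend on $w$ and $\tau$, but not on $J$ or on the parameter $T$ introduced next.

We have $|\alpha_j|\le C\tau^{-j/3}$, and so $\sum_j|\alpha_j|\min(1,t\tau^j)\le Ct^{1/3}$. Thus $p_0\in C^{1/3}$ and $\|p_0-1\|_{C^\beta}\le C\tau^{-J(1/3-\beta)}$. For large $J$, $p_0$ is a positive density with the required closeness to $1$.

*Reduction to finitely many scales.* Fix $T>1$ and let $h$ be small. Let $q$ be the part of the series with $1/T\le h\tau^j\le T$. Summing geometric series gives
$$[Kp_0]+[Kq]\le Ch^{1/3},\qquad[K(p_0-1-q)]\le Ch^{1/3}T^{-1/3},$$
$$\|Kp_0-1\|_\infty+\|Kq\|_\infty\le C\tau^{-J/3}.$$
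Proposition 2(ii) yields
$$\|f_{p_0}-f_{1+q}\|_*\le C\big(h^{1/3}+T^{-1/3}+\tau^{-J/3}\big). \tag{14}$$
The function $q$ has $O_T(1)$ modes, each of amplitude $O_T(h^{1/3})$. Therefore the remainder in (10) is $O_T(h^{1/3})$.

*Resonances.* Each frequency of $q$ equals $\pm m\tau^j\xi_j+O(1)$ with $m\in\{1,2\}$. By transcendence, a sum of two or three of the leading terms vanishes only if they all have the same $j$. Their signed multipliers must then be $(m,-m)$ or $\pm(1,1,-2)$, up to order. The actual frequency sums in these two cases are $0$ and $\pm\xi_j$.

After division by the smallest $\tau^j$ in the window, the sums of leading terms range over a finite set independent of $h$. All other frequency sums therefore have length at least $c_T/h$.

The operator $V_q$ combines a mode $\omega$ with a mode $\omega'$ of $q$ using the multiplier
$$s(h|\omega+\omega'|)\frac{\omega\cdot(\omega+\omega')}{|\omega+\omega'|^2},$$
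and it discards the result if $\omega+\omega'=0$. This multiplier is $O_T(1)$ whenever $|\omega|=O_T(1/h)$ and $|\omega+\omega'|\ge c_T/h$. Thus every term of the expansion (10) tends to zero, except the cubic terms with a common $j$ and output frequency $\pm\xi_j$. Lemma 2 evaluates those terms:
$$f_{1+q}=\frac{N\log\tau}{\bar\gamma}\sum_{1/T\le h\tau^j\le T}b_j\,\gamma(h\tau^j|\xi_j|)\cos y_j+o(1)\quad\text{in }L^2.$$
The terms with $j\in\mathbb Z$ outside the window have a sum that tends to zero as $T\to\infty$, uniformly in $h$. Let $h\to0$ and then $T\to\infty$. By (13) and (14),
$$\limsup_{h\to0}\|f_{p_0}-w\|_*\le\varepsilon/2+C\tau^{-J/3}.$$
Take $J$ large. ∎

### A.7 Proof of Theorem 4

*The profile.* We first solve a problem on the line by Wiener–Hopf factorization. The polynomial $p_\pm+(-1)^rz^{2r}$ has no purely imaginary roots. Let $b_\pm$ be the monic polynomial whose zeros are its $r$ roots with negative real part. Then
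$$b_\pm(z)b_\pm(-z)=p_\pm+(-1)^rz^{2r},\qquad b_\pm(0)=\sqrt{p_\pm}.$$
Define
$$U(t)=\frac1{2\pi}\int_{\mathbb R}e^{i\xi t}\,\frac{p_+-p_-}{b_+(i\xi)\,b_-(-i\xi)}\,d\xi .$$
Let $P=p_+$ on $t>0$ and $P=p_-$ on $t<0$. By residues, on each half-line $U$ is a sum of decaying exponentials satisfying $PU+(-1)^rU^{(2r)}=0$.

The Fourier transform of $U$ is $(p_+-p_-)\xi^{-2r}(1+O(1/|\xi|))$ at infinity. Hence $(-1)^rU^{(2r)}-(p_+-p_-)\delta_0\in L^2$, where $\delta_0$ is the Dirac mass. It follows that
$$PU+(-1)^rU^{(2r)}=(p_+-p_-)\delta_0,\qquad\int_{\mathbb R}U=\frac{p_+-p_-}{b_+(0)b_-(0)}=\Lambda. \tag{15}$$
The derivatives of $U$ up to order $2r-1$ are bounded and decay exponentially.

*An approximate solution.* Let $d_\Omega$ be the signed distance to $\partial\Omega$, positive inside. Let $\phi$ be a smooth cutoff equal to one near $\partial\Omega$ and supported where $d_\Omega$ is smooth. Put
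$$\bar f=(1-\phi)\Lambda\mathbf 1_\Omega+\phi\int_{-\infty}^{d_\Omega/h}U(t)\,dt.$$
Then $\bar f\in H^{r+1}$ and $\|\bar f-\Lambda\mathbf 1_\Omega\|\le Ch^{1/2}$. By (2),
$$B_{p_0}(f_{p_0}-\bar f,v)=\langle W,Dv\rangle,\qquad W=Dp_0-p_0D\bar f-DA\bar f.$$

Near $\partial\Omega$, the chain rule and $|\nabla d_\Omega|=1$ give
$$Dp_0=(p_+-p_-)\delta_0(d_\Omega/h)\nabla d_\Omega,\qquad D\bar f=U(d_\Omega/h)\nabla d_\Omega,$$
$$DA\bar f=(-1)^rU^{(2r)}(d_\Omega/h)\nabla d_\Omega+\sum_{j=0}^{2r-1}h^{2r-j}c_j(x)U^{(j)}(d_\Omega/h),$$
with bounded vector fields $c_j$ independent of $h$. The leading terms of $W$ cancel by (15), leaving $|W|\le Che^{-c|d_\Omega|/h}$. Away from $\partial\Omega$, $W=O(e^{-c/h})$.

Thus $\|W\|\le Ch^{3/2}$. Coercivity gives $\|f_{p_0}-\bar f\|_*\le C\|W\|/h\le Ch^{1/2}$. Lemma 1(ii) completes the proof. ∎

### A.8 Proofs of Propositions 3 and 4

*Proposition 3.* The Fourier coefficients $\kappa_\omega^{(m)}\ge0$ of the RFF kernel have mean $\kappa_\omega$ and variance at most $Z\kappa_\omega/m$. Hence
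$$\mathbb E|\kappa^{(m)}_\omega-\kappa_\omega|\le\min\big(2\kappa_\omega,\sqrt{Z\kappa_\omega/m}\big)\le C\kappa_\omega^{3/4}m^{-1/4}.$$
Since $r\ge d+2$, the variable $\Theta_m=\sum_\omega|\omega|^3|\kappa^{(m)}_\omega-\kappa_\omega|$ has mean at most $Cm^{-1/4}$.

Let $\mathcal K$ and $\mathcal K_m$ be the convolution operators of the two kernels, and let $\mathcal H_m$ be the RFF Hilbert space. Put $\mathcal Cv=-\operatorname{div}(\mu\nabla v)$. The optimality condition is $\lambda f_\mu=-\mathcal K(\Delta\mu+\mathcal Cf_\mu)$, and similarly for $f_\mu^{(m)}$.

The function $b=(\mathcal K-\mathcal K_m)(\Delta\mu+\mathcal Cf_\mu)$ satisfies $\|b\|_{C^1}\le C\Theta_m/\lambda$. Put $z=f^{(m)}_\mu-f_\mu-b/\lambda$. Then $\lambda z=-\mathcal K_m\mathcal C(z+b/\lambda)$, so $z\in\mathcal H_m$ and
$$\lambda\|z\|_{\mathcal H_m}^2=-\int\nabla(z+b/\lambda)\cdot\nabla z\,d\mu\le\frac{\|\nabla b\|_\infty^2}{4\lambda^2}.$$
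The result follows from $\|z\|_\infty\le\sqrt Z\|z\|_{\mathcal H_m}$. ∎

*Proposition 4.* Take $p=1+tq$ with $q=\cos kx_1+\cos(2k+1)x_1$. By uniqueness, $f_p$ depends only on $x_1$. Its optimality condition is $f_p'+tS(qf_p')=tSq'$, where $S$ has Fourier multipliers
$$s_j=\frac{j^2}{j^2+\lambda e^{bj^2}}\in[0,1].$$
The coefficient of $t^j$ in the Neumann series for $f_p'$ has $L^2$ norm at most $C2^jk$. The computation of (11) applies to any even multiplier. Therefore, for small $t\ge0$,
$$\partial_t^3\langle f_p-\log p,\cos x_1\rangle=3\chi_k+O(1+kt).$$

Let $k+1$ be the largest integer with $s_{k+1}\ge1/2$. As $\lambda\to0$, we have $k\to\infty$, $s_1\to1$ and $s_{2k+1}\to0$, and eventually $s_k\ge1/2$. Thus $\chi_k\le-k/20$ for small $\lambda$. Take a third difference with step $c_0k^{-\beta}$, as in A.5. This gives
$$\sup_{p\in\mathcal P_\beta}\|f_p-\log p\|_*\ge ck^{1-3\beta},$$
which proves both assertions. ∎
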